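\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tY}{\widetilde Y}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ro}{r_{\mathrm{out}}}
\newcommand{\es}{\epsilon_{\mathrm{sup}}}
\newcommand{\Preg}{\mathcal P_{\mathrm{reg}}}
\newcommand{\fpc}{\widehat f_{\mathrm{pc}}}
\newcommand{\fsp}{\widehat f_{\mathrm{sp}}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
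\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Prediction-Powered Regression via Pooled and Spectral Calibration:
Minimax Rates Beyond the Calibration Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function of $d$ covariates is to be estimated from $N$ observations that carry a $k$-dimensional pseudo-label, of which only $n$ carry the response. For $k=1$, Su, Zhou and Huang (2026) found the worst-case rate over H\"older classes up to logarithmic factors. Their calibrated estimator pays the full cost of learning a $\beta$-smooth calibration function of $d+1$ variables. We show that the extra dimension is free for a broad range of pseudo-labels. Suppose that the target has smoothness $\alpha<\beta$, that $k\le2\beta$, and that the pseudo-label has a bounded conditional density or a Lipschitz generator. Then the risk $n^{-2\beta/(2\beta+d)}+N^{-2\alpha/(2\alpha+d)}$ is attainable under every covariate distribution. This is one end of a scale of minimax rates, exact up to constants, whose other end is the earlier rate without its logarithms. For designs with a density bounded above and below, we determine the minimax rate for all $d,k,\alpha,\beta,n,N$ up to a factor $\log^4n$. It contains two further terms and is attained with the help of a spectral method. Necessary and sufficient conditions for improving on supervised regression follow, and one validation-selected estimator attains all these rates.
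\end{abstract}

\section{Introduction}

A pretrained model can score an entire database, while experts can usually annotate only a small part of it. The scores may be biased or on the wrong scale, and several models may each supply one. It is natural to ask how many expert annotations such pseudo-labels can save.

We consider this question for the regression function $f^*(x)=\E(Y\mid X=x)$, with covariate $X\in[0,1]^d$ and real response $Y$. The pseudo-label is $\tY\in[0,1]^k$. Put $Z=(X,\tY)$ and $D=d+k$. The data are independent draws from one population,
\[
\mathcal L=\{(Z_i,Y_i)\}_{i=1}^{n},\qquad \mathcal U=\{Z_i\}_{i=n+1}^{N},\qquad N\ge n\ge2 .
\]

For finite-dimensional targets, the use of such data is the subject of prediction-powered inference \citep{ppi} and of surrogate-assisted linear regression \citep{chen}. For estimating a whole function, \citet{past} proposed to learn the calibration function $\mu^*(z)=\E(Y\mid Z=z)$ on $\mathcal L$, impute the missing responses, and regress on $X$. This is justified by the identity
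\begin{equation}\label{eq:tower}
f^*(X)=\E\{\mu^*(Z)\mid X\}.
\end{equation}

The closest earlier work is \citet{su}, who developed the minimax theory for $k=1$. Let $f^*$ and $\mu^*$ have H\"older smoothness $\alpha$ and $\beta$, which are their $\beta_{\mathrm{out}}$ and $\beta_{\mathrm{in}}$. Write
\[
\ro=\frac{2\alpha}{2\alpha+d},\qquad r_s=\frac{2\beta}{2\beta+d+s}\quad(0\le s\le k).
\]
They proved the minimax lower bound
\begin{equation}\label{eq:old}
n^{-(r_1\vee\ro)}+N^{-\ro}
\end{equation}
and matched it up to logarithmic factors with ReLU networks. Their rate improves on the supervised rate $n^{-\ro}$ when $\beta>\alpha(1+1/d)$ and $N/n$ grows faster than $\log^3N$. To weaken the first condition to $\beta>\alpha$, they assume structure on $\mu^*$, such as partial linearity.

The term $n^{-r_1}$ is the rate for estimating $\mu^*$ itself. By \eqref{eq:tower}, only an average of $\mu^*$ is needed. We construct two estimators that exploit the averaging, and we use them to answer three questions.

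\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textit{When does the dimension of the pseudo-label cost labels?}
We introduce classes $\mathcal P_s$, $0\le s\le k$, which limit how irregularly the law of $\tY$ may vary with $X$. For $k-s\le2\beta$ and all sample sizes, the minimax risk over $\mathcal P_s$ is of exact order
\[
n^{-(r_s\vee\ro)}+N^{-\ro}
\]
(Theorem~\ref{thm:main}(i)). The class $\mathcal P_k$ places no restriction on the law of $Z$, so \eqref{eq:old} is attained without logarithms. Bounded conditional densities, discrete pseudo-labels and Lipschitz generators all give $s=0$. For them the exponent $r_1$ improves to $r_0$, with no structural assumption on $\mu^*$.

\item \textit{What happens when $k>2\beta$?}
If $Z$ has a density bounded above and below, then for all values of the parameters the minimax risk is
\begin{equation}\label{eq:five}
n^{-\frac{2\alpha}{2\alpha+d}}\wedge
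\Bigl\{n^{-\frac{2\beta}{2\beta+d}}+N^{-\frac{2\alpha}{2\alpha+d}}
+N^{-\frac{4}{d/\alpha+D/\beta}}
+\mathbf1\{2\beta>d\}\,n^{-\frac12}N^{-\frac{2\beta-d}{2D}}\Bigr\},
\end{equation}
up to a factor $\log^4n$ in the upper bound (Theorem~\ref{thm:main}(ii)). Each of the five terms determines the rate in some regime. Large $k$ arises when several sources of pseudo-labels are combined, a direction that \citet{su} leave for future work.

\item \textit{Exactly when do pseudo-labels help, and must the smoothness be known?}
Corollary~\ref{cor:gain} gives necessary and sufficient conditions for improving on the four baselines of \citet{su}. For scalar pseudo-labels in $\mathcal P_0$ with $\beta\ge1/2$, the conditions are $\beta>\alpha$ and $N/n\to\infty$. Validation attains our rates without knowledge of $\alpha$, $\beta$ or $s$ (Proposition~\ref{prop:vs}).
\end{enumerate}

Section~\ref{sec:est} defines the estimators and Section~\ref{sec:risk} bounds their risks. Section~\ref{sec:minimax} gives the lower bounds and the resulting rates. Section~\ref{sec:conn} relates the arguments to earlier work, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Supplementary Material (SM) at the end of the paper.

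\smallskip
\noindent\textbf{Notation.} We fix $0<\underline\beta\le\overline\beta$ with $\alpha,\beta\in[\underline\beta,\overline\beta]$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,k,\underline\beta,\overline\beta$ and the class parameters $B,\sigma,L$ introduced below. An unmarked $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The risk of an estimator is $\mathcal R(\widehat f)=\E\|\widehat f-f^*\|_{L^2(P_X)}^2$. We abbreviate
\[
a=d/\alpha,\qquad b_s=(d+s)/\beta,\qquad\text{so that}\qquad \ro=\frac2{2+a},\quad r_s=\frac2{2+b_s}.
\]

\section{Estimation via Pooled and Spectral Calibration}\label{sec:est}

Both estimators use piecewise polynomials, at a level $I$ for functions of $x$ and a level $J$ for functions of $z$. For a target accuracy $\epsilon\in(0,1]$ we take
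\begin{equation}\label{eq:levels}
I=\lceil\alpha^{-1}\log_2(1/\epsilon)\rceil,\qquad J=\lceil\beta^{-1}\log_2(1/\epsilon)\rceil .
\end{equation}

\begin{definition}[Piecewise polynomials]
Let $\mathcal D_j^p$ be the partition of $[0,1]^p$ into dyadic cubes of side $2^{-j}$. The vector $\pi_j^p(z)$ lists the functions $\{2^j(z-z_K)\}^\nu\mathbf1\{z\in K\}$, where $K\in\mathcal D_j^p$ has center $z_K$ and $\nu$ is a multi-index with $|\nu|<\overline\beta$. Their span is $V_j^p$.
\end{definition}

\subsection{Two-Step Pooled Construction}

Set $Y_i^\circ=(N/n)Y_i$ for $i\le n$ and $Y_i^\circ=0$ for $i>n$.

\begin{itemize}[leftmargin=1.5em]
\item\textbf{Step 1: Calibration on the pooled sample.} Let $\widehat\mu=\sum_{j=0}^J\widehat\theta_j^\top\pi_j^D$, where $(\widehat\theta_j)$ minimizes
\begin{equation}\label{eq:ridge}
\frac1N\sum_{i=1}^N\Bigl\{Y_i^\circ-\sum_{j=0}^J\theta_j^\top\pi_j^D(Z_i)\Bigr\}^2+\sum_{j=0}^J\lambda_j\|\theta_j\|^2,
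\qquad\lambda_j=2^{-jD-(J-j)(2\beta+1/2)} .
\end{equation}
\item\textbf{Step 2: Regression on $X$.} Let $\fpc$ minimize $\sum_{i=1}^N\{\widehat\mu(Z_i)-f(X_i)\}^2$ over
\[
\mathcal F_I=\Bigl\{\sum_{j=0}^I\theta_j^\top\pi_j^d:\ \|\theta_j\|_\infty\le A2^{-j\alpha}\Bigr\}.
\]
Here $A$ is the constant of Lemma~\ref{lem:approx}, and ties are broken by the smallest coefficient norm.
\end{itemize}

Both steps are convex quadratic programs. The first may fit far more than $n$ parameters, so $\widehat\mu$ can be a very noisy estimate of $\mu^*$. Its bias at the $N$ design points is small, however, and Step 2 averages out the noise.

\subsection{Spectral Construction}

For large $k$, most cubes of $\mathcal D_J^D$ may contain no observation at all. We then use $\mathcal U$ to find the directions in which fine details of $\mu^*$ can affect $f^*$. The construction is meant for $\alpha\le\beta$ and for a density of $Z$ with values in $[1/L,L]$.

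Let $\psi$ and $\phi_j$ list Lebesgue-orthonormal bases of $V_I^d$ and $V_j^D$, obtained by rescaling a fixed orthonormal basis on the unit cube to each dyadic cube. Take disjoint subsamples $\mathcal U_1,\dots,\mathcal U_4$ of $\mathcal U$, each of size $N'=\lfloor(N-n)/4\rfloor$. Let $\widehat T_{j,i}$ be the average of $\psi(X)\phi_j(Z)^\top$ over $\mathcal U_i$.

\begin{itemize}[leftmargin=1.5em]
\item\textbf{Step 1: Directions.} For $0\le j\le J$, form
\[
\widehat M_j=\tfrac12\bigl(\widehat T_{j,1}\widehat T_{j,2}^\top+\widehat T_{j,2}\widehat T_{j,1}^\top\bigr).
\]
Let $\widehat\Pi_j$ project onto the span of its eigenvectors with eigenvalue above $\tau_j=2^{2j\beta}\epsilon^2$.

\item\textbf{Step 2: Calibration at coarse levels.} Divide $\mathcal U_3$ into $S=\lceil L^2\log n\rceil$ batches of size $N''=\lfloor N'/S\rfloor$. Let $j_0$ be the largest $j\le J$ with $2^{jD}\le c_0N''$, where $c_0=c_0(D,\overline\beta,L)$ is a small constant. For $j\le j_0$, let $\widehat y_j$ be the average of $\phi_j(Z)Y$ over $\mathcal L$, and let $\widehat\Sigma_{j,l}$ be the average of $\phi_j(Z)\phi_j(Z)^\top$ over batch $l$. Starting from $v_j^{(0)}=0$, compute
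\begin{equation}\label{eq:iter}
v_j^{(l)}=v_j^{(l-1)}+L^{-1}\bigl(\widehat y_j-\widehat\Sigma_{j,l}v_j^{(l-1)}\bigr),\qquad l=1,\dots,S .
\end{equation}
Put $\widehat\mu_j=\phi_j^\top v_j^{(S)}$ and $\widehat\mu_{-1}=0$, and define $\widehat u_j$ by $\widehat\mu_j-\widehat\mu_{j-1}=\phi_j^\top\widehat u_j$.

\item\textbf{Step 3: Regression on $X$.} Let $\widehat\Pi$ project onto the sum of the ranges of $\widehat\Pi_j$, $j_0<j\le J$. Set
\[
\overline\vartheta=\frac1n\sum_{i=1}^n\psi(X_i)Y_i,\qquad
\widehat\vartheta=\widehat\Pi\,\overline\vartheta+(\Id-\widehat\Pi)\sum_{j\le j_0}\widehat\Pi_j\widehat T_{j,4}\widehat u_j .
\]
Let $\widehat\Gamma$ be the average of $\psi(X)\psi(X)^\top$ over $\mathcal U_4$, with its eigenvalues clipped to $[1/L,L]$. The estimator $\fsp$ is $\psi^\top\widehat\Gamma^{-1}\widehat\vartheta$, clipped to $[-B,B]$, where $B$ is the H\"older radius in Assumption~\ref{ass:smooth}.
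\end{itemize}

\subsection{Choosing the Tuning Parameters by Validation}

Let the working values of $(\alpha,\beta)$ range over an equally spaced grid on $[\underline\beta,\overline\beta]^2$, corners included, with $O(\log^2n)$ points and mesh at most $1/\log n$. Let $\epsilon$ range over the powers of $2$ in $[n^{-1/2},1]$. Hold out $\lfloor n/2\rfloor$ labeled observations. On the remaining data, compute $\fpc$ and, whenever it is defined, $\fsp$ for each choice, and clip them to $[-B,B]$. The validation-selected (VS) estimator is the candidate with the least squared error on the held-out observations.

\section{Risk Bounds}\label{sec:risk}

\begin{definition}[H\"older ball]
For $\gamma>0$, let $\|g\|_{C^\gamma}$ be the sum of the supremum norms of the partial derivatives of $g$ of order at most $\lceil\gamma\rceil-1$, plus the H\"older seminorms, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of top order. Write $C^\gamma(B)=\{g:\|g\|_{C^\gamma}\le B\}$.
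\end{definition}

\begin{assumption}[Smoothness]\label{ass:smooth}
$f^*\in C^\alpha(B)$ on $[0,1]^d$, and $\mu^*\in C^\beta(B)$ on $[0,1]^D$.
\end{assumption}

\begin{assumption}[Bounded conditional variance]\label{ass:noise}
$\operatorname{Var}(Y\mid Z)\le\sigma^2$ almost surely.
\end{assumption}

For fixed $B,\sigma>0$, let $\mathcal P$ be the class of laws that satisfy both assumptions. When $k=1$, this is the class of \citet{su} with sub-Gaussian noise relaxed to bounded variance. Their general rectangles and separate radii affect only constants. The next quantity measures how much the law of $\tY$ varies with $X$.

\begin{definition}[Design classes]
For $j\ge0$, let
\[
\Lambda_j(P)=\sum_{K\in\mathcal D_j^D}\esssup P(Z\in K\mid X).
\]
Fix $L\ge2$. For $s\in[0,k]$, the class $\mathcal P_s$ consists of the $P\in\mathcal P$ with $\Lambda_j(P)\le L2^{j(d+s)}$ for all $j$. The class $\Preg$ of regular designs consists of the $P\in\mathcal P$ under which $Z$ has a Lebesgue density with values in $[1/L,L]$.
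\end{definition}

Since $\Lambda_j\le2^{jD}$, we have $\mathcal P_k=\mathcal P$. The densities in $\Preg$ need not be smooth. The following sufficient conditions leave $P_X$ arbitrary.

\begin{proposition}[Examples]\label{prop:ex}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $P(\tY\in\cdot\mid X)\le L\nu(\cdot)$ almost surely for some probability measure $\nu$, then $\Lambda_j\le L2^{jd}$. This covers conditional densities bounded by $L$ and pseudo-labels with at most $L$ values. It also covers $\Preg$, with $L^2$ in place of $L$.
\item Let $\tY=g(X,U)$ with $U$ independent of $X$. If $\|g(x,u)-g(x',u)\|_\infty\le L_g\|x-x'\|_\infty^\gamma$ for all $x,x',u$ and some $\gamma\in(0,1]$, then $\Lambda_j\le(2+2L_g)^k2^{j\{d+k(1-\gamma)\}}$. In particular, a Lipschitz generator gives $s=0$.
\end{enumerate}
\end{proposition}

\subsection{Risk Bounds for the Pooled Estimator}

\begin{theorem}[Approximation and statistical errors]\label{thm:pc}
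Let $D^*=D\vee(2\beta+1)$. For every $P\in\mathcal P$ and all integers $I,J\ge0$,
\[
\mathcal R(\fpc)\lesssim2^{-2I\alpha}+2^{-2J\beta}+\frac{2^{Id}}N
+\frac1n\min\Bigl\{2^{Id},\ \Lambda_J(P)+\frac{2^{Id+JD^*}}N\Bigr\}.
\]
\end{theorem}

A bound that passes through the $L^2$ error of $\widehat\mu$ contains the variance term $2^{JD}/n$. Theorem~\ref{thm:pc} replaces $2^{JD}$ by $\Lambda_J(P)$, plus a remainder that decreases with $N$.

\begin{corollary}[Convergence rate]\label{cor:pc}
Let $\epsilon^2=n^{-\ro}\wedge\max\{n^{-r_s},\,N^{-\ro},\,(nN)^{-2/(2+a+b_k)}\}$, and choose $I,J$ by \eqref{eq:levels}. Then $\sup_{\mathcal P_s}\mathcal R(\fpc)\lesssim\epsilon^2$. If
\begin{equation}\label{eq:cond}
k-s\le2\beta\qquad\text{or}\qquad N\ge n^{(a+b_k-b_s)/(2+b_s)},
\end{equation}
then $\epsilon^2\asymp n^{-(r_s\vee\ro)}+N^{-\ro}$.
\end{corollary}

\subsection{Risk Bounds for the Spectral Estimator}

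Put $\eta=(2\beta-d)/D=(2-b_0)/b_k$ and $\es=n^{-1/(2+a)}$, and define
\[
\epsilon_1=n^{-\frac1{2+b_0}},\qquad\epsilon_2=N^{-\frac1{2+a}},\qquad
\epsilon_3=N^{-\frac2{a+b_k}},\qquad\epsilon_4=\mathbf1\{b_0<2\}(nN^\eta)^{-\frac14}.
\]
Let $\epsilon_\circ=\max_{1\le i\le4}\epsilon_i$ and $\rho(n,N)=(\es\wedge\epsilon_\circ)^2$. Then $\rho(n,N)$ has the order of \eqref{eq:five}.

\begin{theorem}[Spectral calibration]\label{thm:sp}
Suppose $\alpha\le\beta$, $k>2\beta$ and $N\ge2n$. There is a constant $C_0$ such that, whenever $C_0\epsilon_\circ\log n\le\epsilon\le1$ and $I,J$ are given by \eqref{eq:levels},
\[
\sup_{\Preg}\mathcal R(\fsp)\lesssim\epsilon^2\log^2n .
\]
\end{theorem}

\begin{corollary}[Convergence rate for regular designs]\label{cor:sp}
For all $d,k,\alpha,\beta$ and $N\ge n\ge2$, one of $\fpc$ and $\fsp$, with a suitable $\epsilon$, has risk at most $C\rho(n,N)\log^4n$ over $\Preg$.
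\end{corollary}

\subsection{Risk Bound for the VS Estimator}

\begin{proposition}[Adaptation]\label{prop:vs}
The VS estimator satisfies the risk bounds of Corollaries~\ref{cor:pc} and~\ref{cor:sp} simultaneously for all $\alpha,\beta\in[\underline\beta,\overline\beta]$ and $s\in[0,k]$. Here $n$ counts the fitting and validation labels together.
\end{proposition}

\section{Minimax Bounds and Comparisons}\label{sec:minimax}

For a class $\mathcal C$, write $\mathfrak M(n,N;\mathcal C)=\inf_{\widehat f}\sup_{P\in\mathcal C}\mathcal R(\widehat f)$, where $\widehat f$ may use $\mathcal L$ and $\mathcal U$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
For all $N\ge n\ge2$ and $s\in[0,k]$,
\[
\mathfrak M(n,N;\mathcal P_s)\gtrsim n^{-(r_s\vee\ro)}+N^{-\ro},\qquad
\mathfrak M(n,N;\Preg)\gtrsim\rho(n,N).
\]
Both bounds hold even if $X$ is known to be uniform and $Y-\mu^*(Z)$ is known to be $\mathrm N(0,\sigma^2)$ and independent of $Z$.
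\end{theorem}

The terms $\epsilon_3$ and $\epsilon_4$ come from laws in which $\mu^*$ and the conditional density of $\tY$ both oscillate rapidly. The correlation between the two oscillations determines $f^*$. For $\epsilon_3$, many regions of the covariate space share one pattern of oscillation, up to sign. Unlabeled data can compare these signs only through pairs of observations that fall in the same small cube. For $\epsilon_4$, each region has its own independent pattern, and $\mu^*$ is weakly correlated with all of them. The pseudo-labels alone then carry no information about the signs.

\subsection{Minimax Optimality}

Corollaries~\ref{cor:pc} and~\ref{cor:sp} and Theorem~\ref{thm:lower} together give the main result.

\begin{theorem}[Minimax rates]\label{thm:main}
Let $N\ge n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{eq:cond}, and in particular always when $s=k$,
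\[
\mathfrak M(n,N;\mathcal P_s)\asymp n^{-(r_s\vee\ro)}+N^{-\ro}.
\]
\item For all $d,k,\alpha,\beta$,
\[
\rho(n,N)\lesssim\mathfrak M(n,N;\Preg)\lesssim\rho(n,N)\log^4n .
\]
The logarithmic factor can be dropped if \eqref{eq:cond} holds with $s=0$.
\end{enumerate}
\end{theorem}

Because the lower bounds use Gaussian noise, the theorem also holds under the sub-Gaussian assumption of \citet{su}. Table~\ref{tab:ex} gives three examples in which pseudo-labels do not improve the rate over $\mathcal P$, but improve it polynomially over $\Preg$. The exponents that depend on $\kappa$ come from $\epsilon_2$, $\epsilon_3$ and $\epsilon_4$, respectively.

\begin{table}[htbp]
\centering
\caption{Exponents $r$ of the minimax rate $n^{-r}$ when $N\asymp n^\kappa$, $\kappa\ge1$.}\label{tab:ex}
\smallskip
\begin{tabular}{lccc}
\toprule
$(d,k,\alpha,\beta)$ & Supervised & Over $\mathcal P$ & Over $\Preg$\\
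\midrule
$(1,1,1,2)$ & $2/3$ & $2/3$ & $\min\{4/5,\ 2\kappa/3\}$\\
$(4,20,1,2)$ & $1/3$ & $1/3$ & $(1/3)\vee\min\{1/2,\ \kappa/4\}$\\
$(1,11,1,2)$ & $2/3$ & $2/3$ & $(2/3)\vee\min\{4/5,\ 1/2+\kappa/8\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Minimax Comparisons Across Observation Structures}

\citet{su} consider four baselines, none of which sees pseudo-labels on $\mathcal U$. Each observes the labeled pairs $(X_i,Y_i)$, with or without their pseudo-labels and with or without the covariates in $\mathcal U$. Let $\mathfrak M_\iota$ be the minimax risk of any one of them.

\begin{corollary}[Exact conditions for improvement]\label{cor:gain}
On each $\mathcal P_s$ and on $\Preg$, we have $\mathfrak M_\iota\asymp n^{-\ro}$. As $n\to\infty$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item On $\mathcal P_s$ with $k-s\le2\beta$, we have $\mathfrak M/\mathfrak M_\iota\to0$ if and only if $\beta>\alpha(1+s/d)$ and $N/n\to\infty$.
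\item On $\Preg$ with $N\asymp n^\kappa$, $\kappa\ge1$, we have $\mathfrak M/\mathfrak M_\iota\to0$ if and only if $\beta>\alpha$ and
\[
\kappa>\max\Bigl\{1,\ \frac{a+b_k}{2(2+a)},\ \frac{b_k(2-a)}{(2-b_0)(2+a)}\Bigr\},
\]
where the last entry is included only when $a<2$.
\end{enumerate}
\end{corollary}

By Proposition~\ref{prop:vs}, the VS estimator achieves the improvement whenever these conditions hold.

\section{Connections With Existing Methods}\label{sec:conn}

\noindent\textbf{Calibration followed by regression.}
\citet{past} and \citet{su} fit the calibration on $\mathcal L$ alone. Theorem 1 of \citet{past} already shows that only the conditional average of the calibration error matters, but it leaves the size of that average to the first-stage method. \citet{su} bound the average by Jensen's inequality. Our results quantify what this step loses. Removing the logarithms at $s=k$ is the simplest part of Theorem~\ref{thm:main}; the new exponents occur for $s<k$ and for $\Preg$. A different model, in which the predictor remains available at test time, is studied by \citet{zhou}.

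\smallskip
\noindent\textbf{Marginal integration.}
It is classical that averaging an undersmoothed fit over some arguments lowers the effective dimension \citep{newey,linton}; see \citet{bonvini} for dose-response curves. In \eqref{eq:tower} the averaging law depends on $x$, may be singular or rough, and is learned from a larger sample. Our pooled step uses the weights of \citet{ht}, and its analysis uses replace-one stability in the manner of \citet{bousquet}. The quantity $\log\Lambda_j$ is the maximal leakage \citep{issa} from $X$ to the cube containing $Z$.

\smallskip
\noindent\textbf{Multi-view and spectral methods.}
Using a second view to learn features for regression goes back at least to \citet{kakade}; see also \citet{lee}. The cross product $\widehat M_j$ is a split-sample form of diagonal deletion, which is used for bipartite block models and unbalanced matrices \citep{florescu,cai}. The condition behind $\epsilon_3$ is the analogue of the square-root threshold in those problems. Iteration \eqref{eq:iter} is a Neumann series with independent factors, as in \citet{agarwal}.

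\smallskip
\noindent\textbf{Lower bounds.}
We use Assouad's method \citep{tsybakov}. Mixing over correlated perturbations of two nuisance functions is an idea familiar from \citet{robins}.

\section{Conclusion}\label{sec:concl}

Pseudo-labels can improve the rate of regression even when their calibration function is harder to estimate than the target. For regular designs, any excess smoothness of the calibration function yields a gain once enough pseudo-labels are available, and \eqref{eq:five} says how many are needed.

Three problems remain open. (1) We do not know whether any logarithmic factor is needed in Theorem~\ref{thm:main}(ii). (2) When \eqref{eq:cond} fails, our bounds over $\mathcal P_s$, which contains irregular designs, need not match. (3) Pseudo-labels generated from the labeled sample itself are outside the model.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

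Throughout, $w$ denotes a value of $\tY$.

\section{Preliminaries}

\begin{lemma}\label{lem:approx}
There is $A=A(D,\overline\beta,B)$ with the following property. If $g\in C^\gamma(B)$ on $[0,1]^p$, with $p\le D$ and $\gamma\le\overline\beta$, then there are vectors $\theta_j$ such that, for all $j,J\ge0$,
\[
\|\theta_j\|_\infty\le A2^{-j\gamma},\qquad\Bigl\|g-\sum_{j\le J}\theta_j^\top\pi_j^p\Bigr\|_\infty\le A2^{-J\gamma}.
\]
\end{lemma}

\begin{proof}
On each cube of $\mathcal D_j^p$, let $g_j$ be the Taylor polynomial of $g$ of degree $\lceil\gamma\rceil-1$ at the center, and put $g_{-1}=0$. Then $\|g-g_j\|_\infty\le C2^{-j\gamma}$. Hence $g_j-g_{j-1}\in V_j^p$ has supremum norm at most $C2^{-j\gamma}$. Let $\theta_j$ be its coefficient vector, and use the equivalence of norms on polynomials of bounded degree.
\end{proof}

Write $\|g\|_N^2$ for the average of $g^2$ over the $N$ observations.

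\begin{lemma}\label{lem:transfer}
If $\mathcal G$ is a fixed finite set of functions of $x$ bounded by $U$, then
\[
\E\max_{g\in\mathcal G}\bigl\{\|g\|_{L^2(P_X)}^2-2\|g\|_N^2\bigr\}\le2U^2N^{-1}\log|\mathcal G| .
\]
\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^{-g(X)^2/U^2}\le\exp\{-\|g\|_{L^2(P_X)}^2/(2U^2)\}$. By independence, $\exp[N\{\|g\|^2_{L^2(P_X)}-2\|g\|_N^2\}/(2U^2)]$ has mean at most one. Sum over $g$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Write $K=Q\times R$ with $Q\in\mathcal D_j^d$ and $R\in\mathcal D_j^k$. In (i), $P(Z\in K\mid X)\le L\nu(R)$, and we sum over $Q$ and $R$. In (ii), fix $x_Q\in Q$. For $x\in Q$,
\[
P\{g(x,U)\in R\}\le P\{\operatorname{dist}_\infty(g(x_Q,U),R)\le L_g2^{-j\gamma}\}.
\]
A point is within that distance of at most $(2+2L_g2^{j(1-\gamma)})^k$ cubes $R$. Summing over $R$ and then over $Q$ gives the claim.
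\end{proof}

\section{Proofs for the Pooled Estimator}

Let $\Phi(z)$ stack the vectors $(N\lambda_j)^{-1/2}\pi_j^D(z)$, $0\le j\le J$. After multiplication by $N$, criterion \eqref{eq:ridge} is $\sum_i\{Y_i^\circ-u^\top\Phi(Z_i)\}^2+\|u\|^2$. Each $\pi_j^D(z)$ has bounded norm, and $1/\lambda_j\le2^{JD^*-(J-j)/2}$. Therefore
\begin{equation}\label{eq:lev}
\omega:=\sup_z\|\Phi(z)\|^2\le C2^{JD^*}/N .
\end{equation}
Let $H$ be the $N\times N$ matrix that maps responses to ridge fitted values, so $0\preceq H\preceq\Id$. Let $G$ be the orthogonal projection onto $\{(v(X_i))_{i\le N}:v\in V_I^d\}$. Then $\rank G\le C2^{Id}$. The next lemma bounds the degrees of freedom of the two steps combined.

\begin{lemma}\label{lem:trace}
Almost surely, $\E\{\tr(GH)\mid X_1,\dots,X_N\}\le C\Lambda_J(P)+4\omega\rank G$.
\end{lemma}

\begin{proof}
All expectations are conditional on $X_1,\dots,X_N$. The $Z_i$ are then independent, with laws $P_i$, say. Let $\mathcal H$ be the Hilbert space of functions $v(i,z)$ with $\|v\|_{\mathcal H}^2=\sum_i\int v(i,z)^2dP_i(z)$. A vector $g\in\mathbb R^N$ defines the element $(i,z)\mapsto g_i$, which has the same norm. A function $v\in V_J^D$ defines the element $(i,z)\mapsto v(z)$. Let $\Pi$ be the projection in $\mathcal H$ onto the image of $V_J^D$.

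\emph{Stability.} Fix a unit vector $g\in\mathbb R^N$. Let $\widehat u$ be the ridge coefficient for the responses $g$, and let $e_i=g_i-\widehat u^\top\Phi(Z_i)$. Let $\widehat u^{-i}$ be the coefficient fitted without observation $i$. The normal equations give
\[
\widehat u-\widehat u^{-i}=e_i\Bigl\{\Id+\sum_{l\ne i}\Phi(Z_l)\Phi(Z_l)^\top\Bigr\}^{-1}\Phi(Z_i),
\qquad\text{so}\qquad\|\widehat u-\widehat u^{-i}\|\le\sqrt\omega\,|e_i| .
\]
Replace $Z_i$ by an independent $Z_i'\sim P_i$, and let $e_i'$ be the $i$th residual of the new fit. It has the same law as $e_i$. The two fits share $\widehat u^{-i}$, so
\[
|g_i-\widehat u^\top\Phi(Z_i')|\le|e_i'|+\omega(|e_i|+|e_i'|).
\]
Since $\widehat u^\top\Phi\in V_J^D$ and $(\Id-H)^2\preceq\Id-H$, Minkowski's inequality gives
\[
1-\|\Pi g\|_{\mathcal H}^2\le\E\|g-\widehat u^\top\Phi\|_{\mathcal H}^2
\le(1+2\omega)^2\sum_i\E e_i^2\le(1+2\omega)^2\bigl(1-\E g^\top Hg\bigr).
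\]
As $1-(1+2\omega)^{-2}\le4\omega$, it follows that $\E g^\top Hg\le\|\Pi g\|_{\mathcal H}^2+4\omega$.

\emph{Summation.} Sum this bound over an orthonormal basis $(g^{(r)})$ of the range of $G$. The image of $V_J^D$ has an orthonormal basis $(v_l)$ in which each $v_l$ is supported on one cube $K_l\in\mathcal D_J^D$, with a bounded number of elements per cube. By the Bessel and Cauchy--Schwarz inequalities,
\[
\sum_r\|\Pi g^{(r)}\|_{\mathcal H}^2\le\sum_l\sum_i\Bigl(\int v_l\,dP_i\Bigr)^2
\le\sum_l\max_iP_i(K_l)\,\|v_l\|_{\mathcal H}^2\le C\Lambda_J(P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
The estimator does not depend on the order of the observations. We may therefore draw $N$ independent pairs $(Z_i,Y_i)$ and reveal $Y_i$ on an independent, uniformly random subset of size $n$. Its indicator vector $\delta$ has covariance
\[
\frac nN\cdot\frac{N-n}{N-1}\,(\Id-\mathbf1\mathbf1^\top/N)\preceq\frac nN\Id .
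\]
Identify functions with their vectors of values on the sample. Given $Z_1,\dots,Z_N$, the vector $Y^\circ=((N/n)\delta_iY_i)_i$ has mean $\mu^*$ and covariance at most $(N/n)(B^2+\sigma^2)\Id$.

Let $f_I\in\mathcal F_I$ be the approximation of $f^*$ from Lemma~\ref{lem:approx}. The value vectors of $\mathcal F_I$ form a compact convex subset of the range of $G$. Thus $\fpc$ is the projection of $GHY^\circ$ onto this set, and $\|\fpc-f_I\|_N\le\|GHY^\circ-f_I\|_N$. Write
\[
GHY^\circ-f_I=GH(Y^\circ-\mu^*)+G(H\mu^*-\mu^*)+G(\mu^*-f^*)+G(f^*-f_I).
\]
We bound $\E\|\cdot\|_N^2$ for each term.
\begin{itemize}[leftmargin=1.5em]
\item The first contributes at most $Cn^{-1}\E\tr(GH^2)\le Cn^{-1}\E\tr(GH)$. We have $\tr(GH)\le\rank G$, and we may also use Lemma~\ref{lem:trace} and \eqref{eq:lev}. This gives the minimum in the theorem.
\item The quantity $\|H\mu^*-\mu^*\|_N^2$ is at most the minimum of \eqref{eq:ridge} with responses $\mu^*(Z_i)$. Inserting the coefficients from Lemma~\ref{lem:approx} bounds it by $C2^{-2J\beta}+C\sum_{j\le J}\lambda_j2^{j(D-2\beta)}\le C2^{-2J\beta}$.
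\item Given the $X_i$, the entries of $\mu^*-f^*$ are independent and bounded, and they are centered by \eqref{eq:tower}. The third term thus contributes at most $C2^{Id}/N$.
\item The fourth contributes at most $C2^{-2I\alpha}$.
\end{itemize}
Hence $\E\|\fpc-f^*\|_N^2$ obeys the stated bound.

To pass to $L^2(P_X)$, round the level-$j$ coefficients of each member of $\mathcal F_I$ toward zero to multiples of $2^{-I\alpha-(I-j)}$. This changes the function by at most $C2^{-I\alpha}$ in supremum norm. The rounded functions are uniformly bounded, and the logarithm of their number is at most $C\sum_{j\le I}2^{jd}(1+I-j)\le C2^{Id}$. Lemma~\ref{lem:transfer}, applied to their differences from $f^*$, gives
\[
\mathcal R(\fpc)\lesssim\E\|\fpc-f^*\|_N^2+2^{-2I\alpha}+2^{Id}/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
We have $2^{Id}\asymp\epsilon^{-a}$ and $\Lambda_J\lesssim\epsilon^{-b_s}$. If $\epsilon^2\ge n^{-\ro}$, use the first entry of the minimum in Theorem~\ref{thm:pc}. Otherwise
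\[
n\epsilon^{2+b_s}\ge1,\qquad N\epsilon^{2+a}\ge1,\qquad nN\epsilon^{2+a+b_k}\ge1 .
\]
The first two inequalities give $nN\epsilon^{4+a+b_s}\ge1$. Since $D^*/\beta\le b_k\vee(2+b_s)$, we obtain $nN\epsilon^{2+a+D^*/\beta}\ge1$. Every term in Theorem~\ref{thm:pc} is then $O(\epsilon^2)$.

If $k-s\le2\beta$, then $b_k\le2+b_s$, and the third inequality follows from the first two. Under the second alternative in \eqref{eq:cond}, we have $(nN)^{-2/(2+a+b_k)}\le n^{-r_s}$. In both cases the last entry of the maximum can be omitted. Since $N^{-\ro}\le n^{-\ro}$, this leaves $\epsilon^2=n^{-(r_s\vee\ro)}\vee N^{-\ro}$.
\end{proof}

\section{Proofs for the Spectral Estimator}

Assume the conditions of Theorem~\ref{thm:sp} and fix $P\in\Preg$. Put $\ell=\log n$ and $m=\dim V_I^d\asymp\epsilon^{-a}$. Constants $C$ in this section do not depend on $C_0$. Since $\epsilon_\circ\ge n^{-1/2}$, a large $C_0$ forces $n$ to be large. Hence $N'\asymp N$, $N''\asymp N/\ell$, and $j_0$ exists. Also $J\le I\le C\ell$, and all matrices below have dimensions at most $n^C$. The inequality $\epsilon\ge C_0\ell\epsilon_\circ$, together with $b_k>2$ and $\eta<1$, gives
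\begin{equation}\label{eq:budget}
\frac{\ell2^{Jd}}n\le C\epsilon^2,\qquad\frac{\ell m}N\le\frac{C\epsilon^2}{C_0},\qquad
\frac{\ell\sqrt{m2^{JD}}}N\le\frac C{C_0},\qquad\frac{(\ell/N)^\eta}n\le\epsilon^4\ \text{ if }2\beta>d .
\end{equation}
Define $\omega_j=\ell(m+\sqrt{m2^{jD}})/N$. Then
\begin{equation}\label{eq:omega}
\omega_j\le C\tau_j/C_0\le1\qquad(0\le j\le J).
\end{equation}
Indeed, both summands of $\omega_j/\tau_j$ are monotone in $j$. At $j=0$ and $j=J$ they are controlled by \eqref{eq:budget}, because $\tau_0=\epsilon^2$ and $\tau_J\asymp1$.

We use the following facts repeatedly. The matrices $\Gamma=\E\psi\psi^\top$ and $\Sigma_j=\E\phi_j\phi_j^\top$ have spectra in $[1/L,L]$. We have $\|\psi\|^2\le Cm$ and $\|\phi_j\|^2\le C2^{jD}$. The vector $\phi_j(z)$ has a bounded number of nonzero entries.

Let $T_j=\E\psi(X)\phi_j(Z)^\top$, and let $\|\cdot\|_\col$ be the largest Euclidean norm of a column. Let $p$ be the density of $Z$. The column of $T_j$ for a basis function $\varphi$ lists the $\psi$-coefficients of $x\mapsto\int\varphi(x,w)p(x,w)dw$. This function is bounded by $C2^{jD/2-jk}$ and is supported on a set of volume $2^{-jd}$. Bessel's inequality gives
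\begin{equation}\label{eq:T}
\|T_j\|_\col^2\le C2^{-jk},\qquad\|T_j\|_F^2\le C2^{jd}.
\end{equation}

\subsection{The Estimated Directions}

\begin{lemma}\label{lem:dir}
If $C_0$ is large enough, there is an event $\mathcal E$, determined by $\mathcal U_1$ and $\mathcal U_2$ and of probability at least $1-1/n$, on which for all $j\le J$
\[
\|(\Id-\widehat\Pi_j)T_j\|^2\le3\tau_j,\qquad\rank\widehat\Pi_j\le C2^{j(d-2\beta)}\epsilon^{-2}.
\]
\end{lemma}

\begin{proof}
We use the following form of the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Let $W$ be a random $p_1\times p_2$ matrix with $\|W\|\le U$ and $\|\E WW^\top\|\vee\|\E W^\top W\|\le v$. Let $\overline W$ be the average of $N'$ independent copies. For $u>0$, with probability at least $1-(p_1+p_2)e^{-u}$,
\[
\|\overline W-\E W\|\le C\bigl(\sqrt{vu/N'}+Uu/N'\bigr).
\]
We apply it at most $n^C$ times. Taking $u$ to be a large multiple of $\ell$ makes the total failure probability at most $1/n$.

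Fix $j$, drop it from the subscripts, and put $\Delta_i=\widehat T_{j,i}-T$ for $i=1,2$. For $W=\psi\phi^\top$ we may take $v=C(m+2^{jD})$ and $U=C\sqrt{m2^{jD}}$. For a single column of $W$ we may take $v=Cm$ and the same $U$. Using $\ell m\le N$ and $\omega\le1$, we get
\begin{equation}\label{eq:Delta}
\|\Delta_1\|\le C\sqrt{\ell(m+2^{jD})/N},\qquad\|\Delta_1\|_\col\le C(\sqrt\omega+\omega)\le C .
\end{equation}

Group the rows and columns of $T$ by the cube $Q\in\mathcal D_j^d$ that contains the $x$-support of the basis function. This is possible because $j\le I$. Then $T$ and $\Delta_i$ are block diagonal, and each block has $m2^{-jd}$ rows. Let $F$ be any fixed matrix of this form, with blocks $F_Q$. We claim that, with the same high probability,
\begin{equation}\label{eq:F}
\|F\Delta_i^\top\|\le C\bigl(\|F\|\sqrt{\ell m/N}+\|F\|_\col\,\ell\sqrt{m2^{jD}}/N\bigr).
\end{equation}
Take $W=F\phi\psi^\top$. Then $\|W\|\le C\|F\|_\col\sqrt{m2^{jD}}$ and $\|\E WW^\top\|\le Cm\|F\|^2$. For $x\in Q$, the matrix $\int\phi(x,w)\phi(x,w)^\top dw$ is block diagonal over the cubes $Q\times R$, $R\in\mathcal D_j^k$, and each block has norm at most $C2^{jD-jk}=C2^{jd}$. Hence
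\[
\int\|F\phi(x,w)\|^2dw\le C2^{jd}\|F_Q\|_F^2\le Cm\|F\|^2 .
\]
This gives $\|\E W^\top W\|\le Cm\|F\|^2$ and proves \eqref{eq:F}.

Conditionally on $\mathcal U_1$, apply \eqref{eq:F} with $F=\Delta_1$ and $i=2$. By \eqref{eq:Delta}, $\|\Delta_1\Delta_2^\top\|\le C\omega$.

Next let $M=TT^\top$ and $F=(M+\tau\Id)^{-1/2}T$. This matrix is block diagonal, $\|F\|\le1$, and $\|F\|_\col\le C\tau^{-1/2}2^{-jk/2}$ by \eqref{eq:T}. Since $2^{jd}\le m$, \eqref{eq:F} gives $\|F\Delta_i^\top\|\le C(\sqrt\omega+\omega/\sqrt\tau)$ for $i=1,2$. Thus, for every vector $y$,
\begin{align*}
|y^\top(\widehat M-M)y|&\le|y^\top T\Delta_1^\top y|+|y^\top T\Delta_2^\top y|+|y^\top\Delta_1\Delta_2^\top y|\\
&\le C\bigl(\sqrt{\omega/\tau}+\omega/\tau\bigr)\,y^\top(M+\tau\Id)y\le\tfrac12y^\top(M+\tau\Id)y,
\end{align*}
where the last step uses \eqref{eq:omega} with $C_0$ large.

A unit vector $y$ in the kernel of $\widehat\Pi_j$ has $y^\top\widehat My\le\tau$, so $y^\top My\le3\tau$. This is the first assertion. A unit vector in its range has $y^\top\widehat My\ge\tau$, so $y^\top My\ge\tau/3$. Therefore $\rank\widehat\Pi_j\le3\|T\|_F^2/\tau$, and \eqref{eq:T} gives the second assertion.
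\end{proof}

\subsection{The Coarse Calibration}

Below, $L^2$ without a measure refers to Lebesgue measure. For a random vector $\xi$, let $[\xi]=\sup_{\|y\|=1}\{\E(y^\top\xi)^2\}^{1/2}$. This is a norm.

\begin{lemma}\label{lem:cal}
For $j\le j_0$, let $\mu_j=\E\widehat\mu_j$ and $u_j=\E\widehat u_j$. If $c_0$ is small enough, then
\[
\|\mu_j-\mu^*\|_{L^2}\le C2^{-j\beta},\qquad[\widehat u_j-u_j]^2\le\frac{C\ell}n,\qquad
\sup_z\E\{\phi_j(z)^\top\widehat u_j\}^2\le C\Bigl(1+\frac{\ell2^{jD}}n\Bigr).
\]
\end{lemma}

\begin{proof}
Drop the subscript $j$ and put $\overline y=\E\widehat y$. Batch $l$ is independent of $v^{(l-1)}$, so
\[
\E v^{(l)}=\{\Id-(\Id-\Sigma/L)^l\}\Sigma^{-1}\overline y,\qquad0\preceq\Id-\Sigma/L\preceq(1-L^{-2})\Id .
\]
The function $\phi^\top\Sigma^{-1}\overline y$ is the $L^2(P_Z)$ projection of $\mu^*$ onto $V_j^D$. Moreover, $(1-L^{-2})^S\le1/n\le C2^{-j\beta}$. Lemma~\ref{lem:approx} now gives the first assertion.

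The matrix $\Sigma$ is block diagonal over $\mathcal D_j^D$, and each block of $\overline y$ has norm at most $C2^{-jD/2}$. Hence $|\phi(z)^\top\E v^{(l)}|\le C$ for all $z$ and $l$. With $e^{(l)}=v^{(l)}-\E v^{(l)}$, it follows that
\begin{equation}\label{eq:point}
\sup_z\E\{\phi(z)^\top v^{(l)}\}^2\le C\bigl(1+2^{jD}[e^{(l)}]^2\bigr).
\end{equation}
By \eqref{eq:iter},
\[
e^{(l)}=(\Id-\Sigma/L)e^{(l-1)}+L^{-1}(\widehat y-\overline y)-L^{-1}(\widehat\Sigma_l-\Sigma)v^{(l-1)} .
\]
We have $[\widehat y-\overline y]^2\le C/n$. By independence,
\[
[(\widehat\Sigma_l-\Sigma)v^{(l-1)}]^2\le\frac L{N''}\sup_z\E\{\phi(z)^\top v^{(l-1)}\}^2 .
\]
Using \eqref{eq:point} and $2^{jD}\le c_0N''$, we obtain
\[
[e^{(l)}]\le(1-L^{-2}+C'\sqrt{c_0})\,[e^{(l-1)}]+C\sqrt{\ell/n},
\]
where $C'$ depends only on $D,\overline\beta,L$. Choose $c_0$ so that $C'\sqrt{c_0}\le L^{-2}/2$. Then $[e^{(S)}]^2\le C\ell/n$. The last two assertions follow from this bound and \eqref{eq:point} at levels $j$ and $j-1$, since the inclusion $V_{j-1}^D\subset V_j^D$ is an isometry in orthonormal coordinates.
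\end{proof}

\subsection{Completion of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
For $j_0<j\le J$, let $\mu_j\in V_j^D$ be the approximation of $\mu^*$ from Lemma~\ref{lem:approx}, and define $u_j$ by $\mu_j-\mu_{j-1}=\phi_j^\top u_j$. Together with Lemma~\ref{lem:cal}, this gives $\|u_j\|\le C2^{-j\beta}$ for all $j\le J$. The vector $\vartheta=\E\psi(X)Y$ satisfies
\[
\Bigl\|\vartheta-\sum_{j\le J}T_ju_j\Bigr\|=\|\E\psi(X)(\mu^*-\mu_J)(Z)\|\le L\|\mu^*-\mu_J\|_{L^2}\le C\epsilon .
\]
Condition on $\mathcal U_1$ and $\mathcal U_2$, and suppose $\mathcal E$ holds. Since $(\Id-\widehat\Pi)\widehat\Pi_j=0$ for $j>j_0$,
\begin{equation}\label{eq:dec}
\|\widehat\vartheta-\vartheta\|\le\|\widehat\Pi(\overline\vartheta-\vartheta)\|
+\sum_{j\le j_0}\|\widehat\Pi_j(\widehat T_{j,4}\widehat u_j-T_ju_j)\|
+\sum_{j\le J}\|(\Id-\widehat\Pi_j)T_ju_j\|+C\epsilon .
\end{equation}
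By Lemma~\ref{lem:dir}, each term of the last sum is at most $C\sqrt{\tau_j}\,2^{-j\beta}=C\epsilon$.

Write $m_j=\rank\widehat\Pi_j\le m$. We claim that
\begin{equation}\label{eq:rank}
\frac{m_j}n\min\Bigl\{1,\frac{\ell2^{jD}}N\Bigr\}\le C\epsilon^2\qquad(j\le J).
\end{equation}
If $2\beta\le d$, Lemma~\ref{lem:dir} gives $m_j\le C2^{J(d-2\beta)}\epsilon^{-2}\le C2^{Jd}$, and the first bound in \eqref{eq:budget} applies. If $2\beta>d$, use $\min\{1,x\}\le x^\eta$ and $D\eta=2\beta-d$. The left side of \eqref{eq:rank} is then at most $C\epsilon^{-2}(\ell/N)^\eta/n$, and the last bound in \eqref{eq:budget} applies.

For $j>j_0$ we have $\ell2^{jD}/N\ge c$. Since $[\overline\vartheta-\vartheta]^2\le C/n$, \eqref{eq:rank} gives
\[
\E\|\widehat\Pi(\overline\vartheta-\vartheta)\|^2\le\frac Cn\sum_{j>j_0}m_j\le C\ell\epsilon^2 .
\]
For $j\le j_0$ we have $\ell2^{jD}/N\le C$. The vector $\widehat u_j$ is independent of $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_4$. Let $Z$ be an independent draw. Lemma~\ref{lem:cal}, \eqref{eq:budget}, \eqref{eq:T} and \eqref{eq:rank} give
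\begin{align*}
\E\|\widehat\Pi_j(\widehat T_{j,4}-T_j)\widehat u_j\|^2
&\le\frac1{N'}\E\bigl(\|\widehat\Pi_j\psi(X)\|^2\{\phi_j(Z)^\top\widehat u_j\}^2\bigr)
\le\frac{Cm_j}N\Bigl(1+\frac{\ell2^{jD}}n\Bigr)\le C\epsilon^2,\\
\E\|T_j(\widehat u_j-u_j)\|^2&\le\|T_j\|_F^2\,[\widehat u_j-u_j]^2\le C\ell2^{jd}/n\le C\epsilon^2 .
\end{align*}
There are $O(\ell)$ terms in \eqref{eq:dec}, so $\E(\|\widehat\vartheta-\vartheta\|^2\mathbf1_{\mathcal E})\le C\ell^2\epsilon^2$.

Finally, let $\theta^*=\Gamma^{-1}\vartheta$. The function $\psi^\top\theta^*$ is the $L^2(P_X)$ projection of $f^*$ onto $V_I^d$. It is within $C\epsilon$ of $f^*$, and $\|\theta^*\|\le C$. We have
\[
\widehat\Gamma^{-1}\widehat\vartheta-\theta^*=\widehat\Gamma^{-1}\{\widehat\vartheta-\vartheta+(\Gamma-\widehat\Gamma)\theta^*\},\qquad\|\widehat\Gamma^{-1}\|\le L .
\]
Both $\Gamma$ and $\widehat\Gamma$ are block diagonal over $q\in\mathcal D_I^d$. On each block, clipping eigenvalues is the Frobenius projection onto a convex set that contains $\Gamma_q$. Hence $\E\|\widehat\Gamma_q-\Gamma_q\|_F^2\le\E(\|\psi(X)\|^4\mathbf1\{X\in q\})/N'\le Cm/N$. It follows that $\E\|(\Gamma-\widehat\Gamma)\theta^*\|^2\le Cm/N\le C\epsilon^2$. Clipping to $[-B,B]$ does not increase the error, and it limits the contribution of $\mathcal E^c$ to $4B^2/n\le C\epsilon^2$.
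\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sp}]
If $\alpha>\beta$, or $N<2n$, or $n$ is bounded, then $\rho(n,N)\asymp n^{-\ro}$ and Corollary~\ref{cor:pc} applies. If \eqref{eq:cond} holds with $s=0$, in particular if $k\le2\beta$, then Proposition~\ref{prop:ex}(i) and Corollary~\ref{cor:pc} give risk at most $C\rho(n,N)$. In all remaining cases, apply Theorem~\ref{thm:sp} with $\epsilon=C_0\epsilon_\circ\log n$, which is at most $1$ for large $n$.
\end{proof}

\section{Proof for the VS Estimator}

\begin{proof}[Proof of Proposition~\ref{prop:vs}]
Condition on the candidates, whose number is $M=O(\log^3n)$. Let $g_1,\dots,g_M$ be their differences from $f^*$, and let $\widehat g$ be the selected one. Put $\xi_i=Y_i-f^*(X_i)$, which has conditional mean zero and variance at most $B^2+\sigma^2$ given $X_i$. In the empirical inner product of the validation sample, for every $l$,
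\[
\|\widehat g\|_{\mathrm v}^2\le\|g_l\|_{\mathrm v}^2-2\langle\xi,g_l\rangle_{\mathrm v}+2\langle\xi,\widehat g\rangle_{\mathrm v},\qquad
2\langle\xi,\widehat g\rangle_{\mathrm v}\le\tfrac12\|\widehat g\|_{\mathrm v}^2+2\sum_{l'}\frac{\langle\xi,g_{l'}\rangle_{\mathrm v}^2}{\|g_{l'}\|_{\mathrm v}^2},
\]
with $0/0=0$. Each term of the sum has mean at most $C/n$. Taking expectations and applying Lemma~\ref{lem:transfer} to the validation sample, we find that the VS risk is at most $4$ times the smallest candidate risk plus $CM/n$. The remainder is of smaller order than all the claimed rates.

Let $(\alpha',\beta')$ be the grid point just below $(\alpha,\beta)$. The upper-bound proofs use Assumption~\ref{ass:smooth} only through $|f^*|,|\mu^*|\le B$ and the conclusions of Lemma~\ref{lem:approx}. These remain true for smaller exponents. Thus the bounds hold with $(\alpha',\beta')$, also after $\epsilon$ is rounded up to a power of $2$.

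It remains to compare the rates. The exponents of $n$ and $N$ in each term are Lipschitz in $(\alpha,\beta)$, and lowering $\beta$ cannot switch on the indicator in $\epsilon_4$. There is a constant $C_1$ such that every term involving $N$ is dominated when $N>n^{C_1}$. When $N\le n^{C_1}$, changing an exponent by $O(1/\log n)$ changes a term by a bounded factor. Hence passing to $(\alpha',\beta')$ and halving the labeled sample increase the rates by at most a constant factor.
\end{proof}

\section{Proofs of the Lower Bounds}

In all constructions $X$ is uniform, and $Y$ equals $\mu^*(Z)$ plus independent $\mathrm N(0,\sigma^2)$ noise. In each dimension, fix a smooth function $h$ with values in $[0,1]$, compactly supported in the open unit cube and equal to $1$ on a concentric cube of volume $3/4$. Fix also a nonzero smooth $\chi$, compactly supported in $(0,1)^k$, with $|\chi|\le1$ and $\int\chi=0$. A cube as a subscript denotes the copy translated and dilated to that cube, with unchanged height.

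For levels $J\le I$, chosen anew in each construction, the letters $q$, $Q$ and $R$ denote cubes of $\mathcal D_I^d$, $\mathcal D_J^d$ and $\mathcal D_J^k$. Let $Q(q)$ be the cube containing $q$, and put $g_q=h_qh_{Q(q)}$. Then $\sum_q\int g_q^2\ge1/2$. By disjointness of supports and scaling,
\begin{equation}\label{eq:holder}
\Bigl\|\sum_qf_qg_q\Bigr\|_{C^\alpha}\le C2^{I\alpha}\max_q|f_q|,\qquad
\Bigl\|\sum_{Q,R}\gamma_{Q,R}h_Q(x)\chi_R(w)\Bigr\|_{C^\beta}\le C2^{J\beta}\max_{Q,R}|\gamma_{Q,R}| .
\end{equation}
The second bound also holds with $h_R$ in place of $\chi_R$. Below, $\zeta\in(0,1/2]$ is a small constant chosen last, and $c,C$ do not depend on it.

\begin{lemma}[Assouad's bound with nuisance variables]\label{lem:assouad}
Let $\theta=(\theta_q)$ be independent uniform signs. Let $P$ be a random law, taking finitely many values and defined jointly with $\theta$, such that $f_P^*=\sum_qf_qg_q$. Suppose that, for some $\delta>0$:
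\begin{enumerate}[label=(\alph*)]
\item with probability at least $7/8$, we have $P\in\mathcal C$ and $\theta_qf_q\ge\delta$ for all $q$;
\item if $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data given $\theta$ and given $\theta'$ is at most $1/2$.
\end{enumerate}
Then $\mathfrak M(n,N;\mathcal C)\ge\delta^2/16$.
\end{lemma}

\begin{proof}
Given $\widehat f$, let $\widehat\theta_q$ be the sign of $\int\widehat fg_q$. By (b) and Pinsker's inequality, $\widehat\theta_q\ne\theta_q$ with probability at least $1/4$. With probability at least $1/8$, this occurs together with the event in (a), and then $\int_q(\widehat f-f_P^*)^2\ge\delta^2\int g_q^2$. Sum over $q$. The expected loss on the event in (a) is at most the maximal risk over $\mathcal C$.
\end{proof}

\subsection{Regular Designs}

For $x\in q\subset Q$ and $w\in R$, let the conditional density of $\tY$ and the calibration function be
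\[
p(w\mid x)=1+\zeta\,\xi_{q,R}\,h_q(x)\chi_R(w),\qquad\mu^*(x,w)=\zeta t\,\gamma_{Q,R}\,h_Q(x)\chi_R(w),
\]
where $|\xi_{q,R}|\le1$, $|\gamma_{Q,R}|\le1$ and $t>0$. The density lies in $[1/2,3/2]$, so it meets the design condition of $\Preg$ and of every $\mathcal P_s$. Integrating over $w$ gives $f^*=\sum_qf_qg_q$, with
\[
f_q=\zeta^2t\,\|\chi\|_{L^2}^2\;2^{-Jk}\sum_R\xi_{q,R}\gamma_{Q(q),R}.
\]
For each $\epsilon=\es\wedge\epsilon_i$, $i=1,\dots,4$, we arrange that
\begin{equation}\label{eq:goal}
t2^{J\beta}\le C,\qquad\epsilon2^{I\alpha}\le C,\qquad c\zeta^2\epsilon\le\theta_qf_q\le C\zeta^2\epsilon\ \text{ for all }q,\qquad\mathrm{KL}\le C\zeta^2 .
\end{equation}
Here $\mathrm{KL}$ is the divergence in Lemma~\ref{lem:assouad}(b), and the third property is needed with probability at least $7/8$. For small $\zeta$, \eqref{eq:holder} and Lemma~\ref{lem:assouad} then give $\mathfrak M\gtrsim\epsilon^2$. The maximum of the four bounds is of order $\rho(n,N)$.

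\smallskip
\noindent\emph{Bounding the divergence.} Let $\mathcal S$ record every $X_i$ and the cube $R$ containing every $\tY_i$. Since $\int\chi=0$, these variables are independent and uniform under every law above. In each case below, the arrays $(\gamma_{Q,R},(\xi_{q,R})_{q\subset Q})$ are independent across $(Q,R)$ given $\theta$. Given $(\theta,\mathcal S)$, the groups of observations in different cubes $Q\times R$ are therefore independent. Thus $\mathrm{KL}$ is the expectation over $\mathcal S$ of the sum of the divergences of these groups.

Take any coupling of the array of a cube under $\theta$ with its array under $\theta'$. The coupling may depend on $\mathcal S$. Let $q_i$ be the cube containing $X_i$. By joint convexity, the divergence of the group is at most the expectation of
\begin{equation}\label{eq:couple}
C\zeta^2\sum_{i:Z_i\in Q\times R}\Bigl\{(\xi_{q_i,R}-\xi'_{q_i,R})^2+t^2(\gamma_{Q,R}-\gamma'_{Q,R})^2\mathbf1\{i\le n\}\Bigr\}.
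\end{equation}
The first summand is the $\chi^2$ bound for $\tY_i$, and the second is the Gaussian divergence for $Y_i$. From now on, $\theta$ and $\theta'$ differ at $q$, so only cubes with $Q=Q(q)$ contribute.

\smallskip
\noindent\emph{Case 1: $\epsilon=\es\wedge\epsilon_1$.} Take $I=J$ with $2^{Id}\asymp\epsilon^{-(a\wedge b_0)}=n\epsilon^2$. Put $t=\epsilon$, $\xi_{q,R}=1$ and $\gamma_{Q,R}=\theta_Q$. Then $\mathrm{KL}\le C\zeta^2n\epsilon^22^{-Id}$, and \eqref{eq:goal} holds.

\smallskip
\noindent\emph{Case 2: $\epsilon=\epsilon_2\le\es$.} Take $J=0$ and $2^{Id}\asymp\epsilon^{-a}=N\epsilon^2$. Put $t=1$, $\gamma_{Q,R}=1$ and $\xi_{q,R}=\epsilon\theta_q$. Then $\mathrm{KL}\le C\zeta^2N\epsilon^22^{-Id}$, and \eqref{eq:goal} holds.

\smallskip
\noindent\emph{Case 3: $\epsilon=\es\wedge\epsilon_3$.} If $\alpha\ge\beta$, Case 1 already gives $\es^2$. Otherwise take $I,J$ from \eqref{eq:levels} and $t=\epsilon$. Let the $\gamma_{Q,R}$ be independent uniform signs, independent of $\theta$, and put $\xi_{q,R}=\theta_q\gamma_{Q(q),R}$. The first three properties in \eqref{eq:goal} are immediate. For the divergence there are three kinds of cubes $Q\times R$.
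\begin{itemize}[leftmargin=1.5em]
\item If the cube has no observation with $X_i\in q$, take $\gamma'=\gamma$. Then \eqref{eq:couple} vanishes.
\item If it contains exactly one observation, and this has $X_i\in q$, take $\gamma'=-\gamma$. Then $\xi'_{q,R}=\xi_{q,R}$, and \eqref{eq:couple} is at most $C\zeta^2\epsilon^2\mathbf1\{i\le n\}$.
\item Otherwise take $\gamma'=\gamma$. Then \eqref{eq:couple} is at most $C\zeta^2$ times the number of observations in the cube with $X_i\in q$.
\end{itemize}
The expected number of observations with $X_i\in q$ that share their cube with another observation is at most $N^22^{-Id-JD}$. Hence
\[
\mathrm{KL}\le C\zeta^2\bigl(n\epsilon^22^{-Id}+N^22^{-Id-JD}\bigr)\le C\zeta^2\bigl(n\epsilon^{2+a}+N^2\epsilon^{a+b_k}\bigr)\le C\zeta^2 .
\]

\smallskip
\noindent\emph{Case 4: $b_0<2$ and $\epsilon=\es\wedge\epsilon_4$.} By Case 1 we may assume that $\epsilon>\epsilon_1$ and that $n$ is large. Define $t$ by $t^{2-b_0}=n\epsilon^4$. The inequalities $\epsilon_1<\epsilon\le\epsilon_4$ give $\epsilon<t\le N^{-1/b_k}$. Choose $J\ge0$ with $2^{-J\beta}\asymp t$, and then $I\ge J$ with $r:=2^{(I-J)d}\asymp t^2/\epsilon^2$. Using $\epsilon\le\es$, we obtain
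\begin{equation}\label{eq:scales}
2^{JD}\gtrsim N,\qquad2^{Id}\asymp n\epsilon^2\le\epsilon^{-a},\qquad2^{Jk}/r=2^{JD-Id}\gtrsim\epsilon^{-2}.
\end{equation}
The first two properties in \eqref{eq:goal} follow. Let the $\xi_{q,R}$ be independent uniform signs, independent of $\theta$, and put
\[
\gamma_{Q,R}=\sin\Bigl(r^{-1/2}\sum_{q'\subset Q}\theta_{q'}\xi_{q',R}\Bigr).
\]
Given $\theta$, the variables $\theta_q\xi_{q,R}\gamma_{Q(q),R}$ are independent across $R$, lie in $[-1,1]$, and have mean
\[
\varrho=\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\in[\tfrac14r^{-1/2},\,r^{-1/2}].
\]
By Hoeffding's inequality and \eqref{eq:scales}, their averages over $R$ lie in $[\varrho/2,3\varrho/2]$ for all $q$, except with probability at most
\[
2\cdot2^{Id}\exp(-2^{Jk}\varrho^2/8)\le C\epsilon^{-a}\exp(-c\epsilon^{-2})\le1/8
\]
for large $n$. Since $t\varrho\asymp\epsilon$, this is the third property.

If $Q\times R$ has no observation with $X_i\in q$, couple the arrays by reversing the sign of $\xi_{q,R}$ alone. Then $\gamma'=\gamma$, and \eqref{eq:couple} vanishes. Otherwise take $\xi'=\xi$, so that $|\gamma-\gamma'|\le2r^{-1/2}$. Then \eqref{eq:couple} is at most $C\zeta^2\epsilon^2$ times the number of labeled observations in the cube. A given labeled observation lies in a cube of this second kind with probability at most $2^{-Id}+N2^{-Id-JD}$. By \eqref{eq:scales},
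\[
\mathrm{KL}\le C\zeta^2n\epsilon^22^{-Id}(1+N2^{-JD})\le C\zeta^2 .
\]
This proves Theorem~\ref{thm:lower} for $\Preg$.

\subsection{The Classes \texorpdfstring{$\mathcal P_s$}{Ps}}

Case 2 gives the term $N^{-\ro}$. For the other term, let $\epsilon^2=n^{-(r_s\vee\ro)}$. Choose $I$ with $2^{Id}\asymp\epsilon^{-(a\wedge b_s)}=n\epsilon^2$, and put $J=\lceil Id/(d+s)\rceil\le I$. Then
\[
\epsilon2^{I\alpha}\le C,\qquad\epsilon2^{J\beta}\le C,\qquad(I-J)d\le\lfloor Js\rfloor .
\]
Starting from $[0,1]^k$, keep at each level $j\le J$ exactly $2^{\lfloor js\rfloor-\lfloor(j-1)s\rfloor}\le2^k$ children of every cube kept at level $j-1$. This leaves $2^{\lfloor js\rfloor}$ cubes at level $j$. Each $Q$ contains $2^{(I-J)d}$ cubes $q$, so we can assign a kept level-$J$ cube $R(q)$ to each $q$, injectively within each $Q$.

Given $X=x\in q$, let $\tY$ be the center of $R(q)$ with probability $h_q(x)$, and the origin otherwise. At every level $j\ge0$, the support of $\tY$ meets at most $1+2^{js}$ cubes. Hence $\Lambda_j\le2\cdot2^{j(d+s)}$. Put
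\[
\mu^*(x,w)=\zeta\epsilon\sum_q\theta_qh_{Q(q)}(x)h_{R(q)}(w).
\]
By injectivity, $f^*=\zeta\epsilon\sum_q\theta_qg_q$. By \eqref{eq:holder}, these laws belong to $\mathcal P_s$ for small $\zeta$. The law of $Z$ does not depend on $\theta$, and reversing $\theta_q$ affects only responses with $X_i\in q$. Thus $\mathrm{KL}\le C\zeta^2n\epsilon^22^{-Id}\le C\zeta^2$. Lemma~\ref{lem:assouad} completes the proof of Theorem~\ref{thm:lower}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
In Case 2 with $N=n$, the law of $X$ is known, so additional covariates carry no information. This gives $\mathfrak M_\iota\gtrsim n^{-\ro}$ for all four baselines. For the reverse inequality, replace the pseudo-labels by a constant. The calibration function is then $f^*$, and Corollary~\ref{cor:pc} with $\beta=\alpha$, $s=k$ and $N=n$ gives risk $O(n^{-\ro})$ from the labeled pairs alone.

Part (i) follows from Theorem~\ref{thm:main}(i), since $r_s>\ro$ exactly when $\beta>\alpha(1+s/d)$. In part (ii), $\es$ and each nonzero $\epsilon_i$ have the order of a power of $n$. By Theorem~\ref{thm:main}(ii), the ratio tends to zero exactly when $\epsilon_i=o(\es)$ for all $i$. For $i=1,2,3$, this means $\beta>\alpha$, $\kappa>1$ and $2\kappa/(a+b_k)>1/(2+a)$. For $i=4$ and $b_0<2$, it means $\kappa\eta>(2-a)/(2+a)$, which is automatic when $a\ge2$. When $a<2$ and $\beta>\alpha$, we have $b_0<2$, and the inequality is the last condition stated.
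\end{proof}

\end{document}
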